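# UNIDE: One Container Deployment for All Concave Contention Laws in Multi-Edge Federated Synergy Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated synergy learning (FSyL) places training containers on $B$ edge servers before the effect of resource contention has been observed. The CODEA framework makes this choice by approximating a coverage score within $1-1/e$. We show that, for every weight in $[0,1]$, even the exact maximizer of that score can earn only an $O(1/B)$ fraction of the optimal association benefit. We then study how much can be guaranteed when coverage is known and the benefit of a server is an unknown concave function of its load, common to all servers. For identical servers, our deterministic polynomial-time algorithm UNIDE finds one deployment that is within $1-1/e$ of optimal for all such functions simultaneously. This matches the best ratio available when the function is known, unless P = NP. For networks with at most $k$ server sizes, where $k$ is fixed, the optimal polynomial-time ratio as $B\to\infty$ is exactly $1-e^{-1/k}$, again unless P = NP. We also give limits that hold with unbounded computation.**

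***Index Terms*—Federated synergy learning, container deployment, capacitated coverage, simultaneous approximation, lower bounds.**

## I. INTRODUCTION

Edge devices are often too weak to train a whole neural network. In federated synergy learning (FSyL), a device trains the first layers and hands the rest to a nearby server. The server must already host a training container, and the budget pays for only $B$ containers. Deployment therefore comes first, and its value is realized later, when devices associate with the chosen servers and compete for their resources.

Fu et al. [1] treat these two stages in their CODEA framework. They prove a $1-1/e$ approximation for a deployment score built from coverage and co-coverage, and a regret bound for association under a fixed deployment. They leave open a guarantee for the two stages together under contention. The main obstacle is that the right deployment depends on how quickly a server saturates. Powerful servers should be spread out, whereas weak servers should be concentrated where devices are dense. This raises two questions.

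1) *How much is lost by deploying without knowing the contention?* If the benefit of a server is a known concave function of its load, greedy selection achieves $1-1/e$, and this is optimal [2], [3], [4]. For an unknown function, one deployment must compete with a different optimum for each possibility. General results on simultaneous concave optimization give logarithmic factors and use a convex feasible set [5].

2) *How does the answer change when servers have different sizes?* For a known function, the ratio $1-1/e$ holds whatever the sizes are. For an unknown function, there is an additional conflict between large servers and servers that reach many devices.

We answer these questions for benefits that depend on devices only through server loads. The contributions are as follows.

- We construct a network on which CODEA's deployment earns less than $3/B$ of the optimal association benefit for every weight $\alpha\in[0,1]$ (Section II-B).
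- For identical servers and every budget, we give a <u>UNI</u>versal <u>DE</u>ployment algorithm, UNIDE, whose output is within $1-1/e$ of optimal for all concave contention laws at once (Theorem 1). The key is a lemma showing that either one server makes enough progress at every capacity, or one of our upper bounds on the optima can safely be lowered.
- For a fixed number $k$ of server sizes and large budgets, we prove that the polynomial-time threshold is exactly $1-e^{-1/k}$, assuming P ≠ NP (Theorems 2 and 3).
- For each catalog of sizes, we define a parameter $\Lambda$ and show that the best guarantee lies between $1/(\Lambda+1)-3/\sqrt B$ and $1/\Lambda$, with or without computational limits (Theorems 2 and 4).

## II. BACKGROUND AND MOTIVATION

### A. CODEA Preliminary

Let $Q_n$ be the set of devices covered by server $n$. CODEA greedily chooses a set $S$ of $B$ servers for the score

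$$DU(S)=\alpha\sum_{n\in S}|Q_n|+(1-\alpha)\Big|\bigcup_{n\in S}Q_n\Big|,$$

which we consider for $\alpha\in[0,1]$. Each chosen server then admits at most $Z$ devices. In this section, every admitted device yields one unit of benefit.

### B. Challenges of Deployment Under Unknown Contention

*1) Impact of the deployment score on the association benefit.* Let $B\ge2$. Take $B$ groups of $Z$ devices, a core of $Z$ further devices, and $B-1$ outlying devices. There are three kinds of servers:

- $B$ *local* servers, each covering its own group;
- one *hub*, covering all groups and the core;
- $B-1$ *decoys*, each covering the core and its own outlying device.

The greedy rule takes the hub first. Afterwards, a decoy adds $\alpha Z+1$ to the score and a local server adds $\alpha Z$, so the rule takes all the decoys. This deployment is also the unique maximizer of $DU$, because it is the only one that covers every device and it consists of the $B$ largest coverage sets. It serves at most $2Z+B-1$ devices, while the local servers serve $BZ$.

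**Observation 1:** With $Z=B$, both CODEA's deployment and the exact maximizer of $DU$ earn less than $3/B$ of the optimum, for every $\alpha\in[0,1]$. Neither a better approximation of the score nor a better weight can close this gap.

*2) Impact of the capacity on the optimal deployment.* Now take $B$ local servers covering disjoint pairs of devices and a hub covering all these pairs. Add $B$ remote servers, each covering one new device. The optimum is $2B$ for capacity $2$ and $3B-1$ for unlimited capacity.

A deployment with $x$ remote servers serves at most $2B-x$ devices in the first case and at most $2B+x$ in the second. If it earns a fraction $\rho$ of both optima, then $\rho(5B-1)\le4B$.

**Observation 2:** Even for identical servers and unlimited computation, no rule can guarantee more than $4B/(5B-1)$ at all capacities. The individual optima are in general not jointly attainable.

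## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Deployment and Association Model

There are $M$ devices and a set $\mathcal N$ of $N\ge B$ servers. Server $n$ has a known coverage set $Q_n$ and a known positive integer *size* $s_n$, its number of service units. The servers are *identical* if every $s_n=1$.

A *deployment* is a set $S\subseteq\mathcal N$ with $|S|\le B$. An *association* assigns each device to at most one server of $S$ that covers it. The number of devices assigned to $n$ is its load $\ell_n$.

### B. Association Benefit Model

**Definition 1 (Contention Law).** A contention law is a concave nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ that is linear between consecutive integers.

A service unit with $\ell$ assigned devices earns $\phi(\ell)$. A server spreads its devices as evenly as possible over its units, so the benefit of a server set is

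$$U_\phi(S)=\max_{\text{associations}}\ \sum_{n\in S}s_n\,\phi(\ell_n/s_n).$$

An admission cap gives $\phi(\ell)=\min\{\ell,Z\}$. The cost model of [1], with identical devices and equally shared resources, gives each of $j$ admitted devices a saving $a-bj$, where $b\ge0$. Surplus devices can train locally, so at integer loads

$$\phi(\ell)=\max_{j\in\{0,\dots,\min(\ell,Z)\}} j(a-bj).$$

This is a contention law for all such $a$, $b$ and $Z$.

### C. Problem Formulation

**Definition 2 (Universal Deployment).** A deployment $S$ is *$\rho$-universal* if

$$U_\phi(S)\ge\rho\max_{|O|\le B}U_\phi(O)\qquad\text{for every contention law }\phi.$$

The problem is to compute a $\rho$-universal deployment, with $\rho$ as large as possible, from the coverage sets, the sizes and the budget alone. Adding servers never lowers $U_\phi$, so any deployment may be padded to exactly $B$ servers.

## IV. DESIGN OF UNIDE

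### A. Overview of UNIDE

UNIDE reduces all contention laws to $M$ capacity levels. It keeps an upper bound on the optimum at each level, and adds servers so that the achieved fraction of every bound rises on a common schedule. This is possible because a server that helps at a high capacity also helps at each lower capacity, up to the point where it is full.

### B. Problem Transformation

For a *level* $Z\in\{1,\dots,M\}$, let $F_Z(S)$ be the largest number of devices that can be associated with $S$ when server $n$ admits at most $s_nZ$. This is a maximum-flow value, and it is nondecreasing in $S$ and in $Z$. Write

$$\mathrm{OPT}_Z=\max_{|O|\le B}F_Z(O),\qquad \Delta_Z(n|S)=F_Z(S\cup\{n\})-F_Z(S),\qquad \mu_Z(S)=\max_{n\in\mathcal N}\Delta_Z(n|S).$$

The next two lemmas are forms of known facts about balanced assignments [6], [7] and substitutes in assignment problems [8]. Appendix A proves them in the form we need.

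**Lemma 1 (Reduction to Levels).** *For every contention law $\phi$ there are weights $w_Z\ge0$ such that $U_\phi(S)=\sum_Z w_ZF_Z(S)$ for all $S$. For each $S$, one association is optimal for all laws, and it can be found in polynomial time.*

Each $F_Z$ is itself the benefit under a contention law. Hence $S$ is $\rho$-universal exactly when $F_Z(S)\ge\rho\,\mathrm{OPT}_Z$ at every level.

**Lemma 2 (Structure of Marginal Gains).** *There are numbers $e_Z(n|S)\ge0$, nonincreasing in both $Z$ and $S$, such that*

$$\Delta_Z(n|S)=\min\{s_nZ,\ e_Z(n|S)\}.$$

In particular $F_Z$ is submodular, so every deployment $O$ satisfies

$$F_Z(O)\le F_Z(S)+\sum_{n\in O}\Delta_Z(n|S)\le F_Z(S)+B\mu_Z(S).\tag{1}$$

Both algorithms below maintain integers $V_Z\ge\mathrm{OPT}_Z$. The operation TIGHTEN sets, for every $Z$,

$$V_Z\leftarrow\min\Big\{V_Z,\ \min_{Y\ge Z}\big[F_Y(S)+B\mu_Y(S)\big]\Big\}.$$

It preserves $V_Z\ge\mathrm{OPT}_Z$, by (1) and because $\mathrm{OPT}_Z\le\mathrm{OPT}_Y$ for $Z\le Y$.

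### C. Universal Deployment for Identical Servers

*1) Algorithm Design:* Set $\theta_1=0$ and $\theta_t=\min\{t/B,\,2/3\}$ for $t\ge2$. The target fractions are

$$r_0=0,\qquad r_t=\min\Big\{\frac23,\ r_{t-1}+\frac{1-r_{t-1}}{B+\theta_t}\Big\}.\tag{2}$$

At step $t$, Algorithm 1 looks for one server that brings every level up to its target. If there is none, it lowers the bound at the level that is furthest behind and looks again.

**Algorithm 1: UNIDE for Identical Servers.**

```
1: S ← {a server with the largest coverage set}
2: V_Z ← min{M, B·F_Z(S)} for every level Z
3: for t = 2, ..., B do
4:     TIGHTEN
5:     while no server n has F_Z(S ∪ {n}) ≥ r_t·V_Z for all Z do
6:         choose Z* maximizing r_t·V_Z − F_Z(S)
7:         V_{Z*} ← V_{Z*} − 1
8:     S ← S ∪ {n} for a server n that meets all the targets
9: return S
```

*2) Theoretical Analysis:* Computing $\mathrm{OPT}_Z$ is NP-hard, so the algorithm cannot check line 7 directly. The following lemma shows that the failed search itself proves that the bound was too large.

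**Lemma 3 (Common Step).** *Let the servers be identical. Let $0\le r\le r'<1$ satisfy $r'-r\le(1-r)/(B+r')$. Suppose that, for all levels $Z\le Y$,*

$$F_Z(S)\ge rV_Z,\qquad 0\le V_Z\le BZ,\qquad V_Z\le F_Y(S)+B\mu_Y(S).\tag{3}$$

*Let $Z^*$ maximize $r'V_Z-F_Z(S)$. Then either some server $n$ has $F_Z(S\cup\{n\})\ge r'V_Z$ at every level, or $\mathrm{OPT}_{Z^*}<V_{Z^*}$.*

**Theorem 1 (Identical Servers).** *For identical servers and every budget $B$, Algorithm 1 returns a $(1-1/e)$-universal deployment. It is deterministic, runs in polynomial time, and uses $O(BNM)$ maximum-flow computations.*

Appendix B proves Lemma 3 and Theorem 1.

### D. Universal Deployment for Servers of Different Sizes

Let $c_1<\dots<c_k$ be the distinct server sizes, and define

$$\Lambda=1+\sum_{j=1}^{k-1}\Big(1-\frac{c_j}{c_{j+1}}\Big)\ \le\ \min\Big\{k,\ 1+\ln\frac{c_k}{c_1}\Big\}.$$

The same expression governs online booking with several fare classes [9].

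*1) Algorithm Design:* A small server may be the best choice at a high level and nearly useless at a low one, so a common step need not exist. Algorithm 2 therefore raises the target in phases. Within a phase, it always serves the highest level that is still behind.

**Algorithm 2: UNIDE for Servers of Different Sizes.**

```
1: A ← ⌊√B⌋;  L ← ⌊B / (Λ(A+1))⌋;  S ← ∅
2: V_Z ← M for every level Z;  TIGHTEN
3: for p = 1, ..., L do
4:     ρ_p ← 1 − (1 + A/B)^(−p)
5:     while some level Z has F_Z(S) < ρ_p·V_Z do
6:         take the largest such Z
7:         add to S a server maximizing Δ_Z(n|S);  TIGHTEN
8: return S
```

*2) Theoretical Analysis:* Appendix C shows that each phase adds at most $\Lambda(A+1)$ servers, which gives the following guarantee.

**Theorem 2 (Different Sizes).** *Algorithm 2 runs in polynomial time and returns a $\big(1-e^{-1/\Lambda}-3/\sqrt B\big)$-universal deployment.*

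### E. Joint Guarantees for Deployment and Association

Suppose that coverage stays fixed over $T$ rounds while the law changes arbitrarily. A $\rho$-universal deployment $S$, together with the single association of Lemma 1, earns

$$\sum_{t=1}^TU_{\phi_t}(S)\ \ge\ \rho\sum_{t=1}^T\max_{|O|\le B}U_{\phi_t}(O).$$

The benchmark knows every law and may redeploy in every round. There is no additive learning term.

The same deployment also handles one kind of device heterogeneity. Let device $m$ have a gross saving $a_m\ge0$, and let a server that admits a set $H$ earn $\sum_{m\in H}a_m-\psi(|H|)$. Here $\psi$ is convex and nondecreasing with $\psi(0)=0$, and may be infinite above an admission cap. Equal sharing corresponds to $\psi(\ell)=b\ell^2$.

**Corollary 1 (Random Device Savings).** *Let the servers be identical, and let the savings be i.i.d. with finite mean. Deploy by Algorithm 1 and associate by Lemma 1. Each server then observes $\psi$ and the savings of its assigned devices, and admits the best subset of them. The expected benefit is at least $(1-1/e)^2$ times that of an oracle that deploys knowing the distribution and $\psi$, and then associates optimally after seeing all savings.*

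The proof is in Appendix D.

## V. LOWER BOUNDS

We first show that the dependence on the number of sizes cannot be improved in polynomial time.

**Theorem 3 (Computational Threshold).** *Fix integers $k,B_0\ge1$ and a real $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm returns a $(1-e^{-1/k}+\varepsilon)$-universal deployment on all networks with at most $k$ distinct sizes and budget $B\ge B_0$. The sizes are part of the input.*

Since $\Lambda\le k$, Theorem 2 matches this bound as $B\to\infty$. The thresholds for one, two and three sizes are about $0.632$, $0.393$ and $0.283$. With a known law, the threshold is $1-1/e$ for every $k$. Not knowing the law therefore costs nothing in the worst-case ratio for one size, and has a strictly positive cost from two sizes on.

The dependence on $\Lambda$ is nearly optimal even without computational limits.

**Theorem 4 (Unconditional Bound).** *For every catalog $c_1<\dots<c_k$, every budget $B$ and every $\varepsilon>0$, some network with these sizes has no $(1/\Lambda+\varepsilon)$-universal deployment. This also holds for randomized deployments evaluated in expectation.*

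For example, the sizes $1,\dots,\kappa$ give $\Lambda=1+1/2+\dots+1/\kappa$. For large budgets, their best guarantee is thus $1/(\ln\kappa+O(1))$. Both theorems are proved in Appendix E.

## VI. RELATED WORK

**Deployment With a Known Objective:** Coverage with hard capacities is submodular [4]. The greedy bound of Nemhauser et al. [2] therefore applies to each fixed law, and Feige's theorem [3] shows that it is optimal for the linear law. The case $k=1$ of Theorem 3 is a direct consequence of that theorem. Barman et al. [10] give tight ratios for a known concave function of the number of sets that cover an element. Their concavity is on the device side, as in CODEA's score, whereas ours concerns server loads.

**Simultaneous Optimization:** Goel and Meyerson [5] approximate all symmetric concave profits at once through approximate majorization. Reducing such a class to a one-parameter family is standard in that line of work. For a fixed server set, simultaneous optimality follows from the theory of lexicographically optimal bases [6] and semi-matchings [7]. These results do not select the servers.

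Krause et al. [11] show that maximizing the minimum of many monotone submodular functions is inapproximable in general. Chekuri et al. [12] and Udwani [13] obtain ratios near $1-1/e$ when the number of functions is constant or small relative to the budget. Their guarantees refer to jointly attainable targets. Our setting has $M$ functions, and by Observation 2 their optima need not be jointly attainable.

**Committee Elections and Online Booking:** The closest selection rule is the maximin support method of Sánchez-Fernández et al. [14], which Cevallos and Stewart [15] analyze as a constant-factor approximation for the smallest load. The parameter $\Lambda$ and the nested inequalities behind it are those of Ball and Queyranne [9], with server sizes in place of fares.

To our knowledge, the simultaneous $1-1/e$ guarantee and the thresholds $1-e^{-1/k}$ for $k\ge2$ are new.

## VII. DISCUSSION

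**Practical Implications:** UNIDE needs only coverage sets and server sizes, so it can replace CODEA's deployment module without any training measurements. It should be rerun when coverage changes.

If the budget is also unknown, an integer version of the maximin support method orders identical servers so that every prefix is $1/2$-universal. At step $t$, add the unused server maximizing $\max_Z\Delta_Z(n|S)$, and call this maximum $\lambda_t$. By Lemma 2, $\lambda_t$ is nonincreasing. Let $S$ consist of the first $B$ servers, fix $Z$, and put $\lambda=\min\{Z,\lambda_B\}$. If $\lambda\ge1$, Lemma 2 shows that each chosen server gained $\lambda$ at level $\lambda$. In all cases $F_Z(S)\ge B\lambda$ and $\mu_Z(S)\le\lambda$, so (1) gives $\mathrm{OPT}_Z\le2F_Z(S)$.

**Limitations and Future Directions:** Our guarantees do not cover arbitrary benefits for each device-server pair, which CODEA's general model allows. Three constants also remain undetermined:

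- For identical servers, large budgets and unlimited computation, the best guarantee lies between $1-1/e$ and $4/5$.
- For identical servers and an unknown budget, the best polynomial-time guarantee lies between $1/2$ and $1-1/e$, unless P = NP.
- For a fixed catalog of two or more sizes and large budgets, the best guarantee lies between $1-e^{-1/\Lambda}$ and $1/\Lambda$.

## VIII. CONCLUSION

A coverage score can be maximized while almost all of the association benefit is lost. When that benefit is a common concave function of the load, one efficiently computable deployment of identical servers secures $1-1/e$ of it, whatever the function is. With $k$ server sizes and large budgets, the guarantee becomes $1-e^{-1/k}$. Neither ratio can be improved in polynomial time unless P = NP.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Put $d_Z=\phi(Z)-\phi(Z-1)$. Let $w_Z=d_Z-d_{Z+1}$ for $Z<M$, and let $w_M=d_M$. These weights are nonnegative, and $\phi(x)=\sum_Zw_Z\min\{x,Z\}$ on $[0,M]$. An association with loads $\ell_n$ therefore earns

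$$\sum_Zw_Z\sum_{n\in S}\min\{\ell_n,s_nZ\}\ \le\ \sum_Zw_ZF_Z(S).\tag{4}$$

Start from a maximum association at level $1$. Use augmenting paths to extend it to a maximum association at levels $2,\dots,M$ in turn. An augmenting path never lowers a server's load. The final loads thus dominate the loads reached at each level $Z$, which gives $\sum_n\min\{\ell_n,s_nZ\}\ge F_Z(S)$. So this association attains equality in (4) for every law. ∎

*Proof of Lemma 2.* Put $e_Z(n|S)=0$ if $n\in S$, and assume now that $n\notin S$. Let $f(T)=|\bigcup_{j\in T}Q_j|$. For a capacity vector $u\ge0$ on $\mathcal N'=\mathcal N\setminus\{n\}$, write $u(T)=\sum_{j\in T}u_j$ and define

$$g(u)=\min_{T\subseteq\mathcal N'}\big[f(T)+u(\mathcal N'\setminus T)\big],\qquad g^+(u)=\min_{T\subseteq\mathcal N'}\big[f(T\cup\{n\})+u(\mathcal N'\setminus T)\big].$$

Take $u_j=s_jZ$ on $S$ and $u_j=0$ elsewhere. The max-flow min-cut theorem gives

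$$F_Z(S)=g(u),\qquad F_Z(S\cup\{n\})=\min\{g(u)+s_nZ,\ g^+(u)\}.$$

The stated formula follows with $e_Z(n|S)=g^+(u)-g(u)\ge0$.

It remains to show that $g^+-g$ is nonincreasing. Let $u\le v$, let $T$ attain $g^+(u)$, and let $R$ attain $g(v)$. Since $f$ is submodular,

$$f(T\cup\{n\})+f(R)\ge f(T\cup R\cup\{n\})+f(T\cap R).$$

We also have

$$u(\mathcal N'\setminus T)+v(\mathcal N'\setminus R)\ge v(\mathcal N'\setminus(T\cup R))+u(\mathcal N'\setminus(T\cap R)),$$

because the two sides differ by $(v-u)(T\setminus R)$. Adding the inequalities gives $g^+(u)+g(v)\ge g^+(v)+g(u)$. ∎

## APPENDIX B: PROOFS OF LEMMA 3 AND THEOREM 1

*Proof of Lemma 3.* Put $\delta=r'-r$. Define the *need* at level $Z$ by $\nu_Z=r'V_Z-F_Z(S)$, and let $\nu=\nu_{Z^*}$ be the largest need. The assumption on $\delta$ implies

$$B\delta\le1-r,\qquad \delta\,(B-1+r')\le1-r'.\tag{5}$$

Together with (3), this gives

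$$\nu_Z\le\delta V_Z\le Z.\tag{6}$$

Suppose that both alternatives fail. Then there is a set $O$ of exactly $B$ servers with $F_{Z^*}(O)\ge V_{Z^*}$. Moreover, every server $n$ has a level $Z(n)$ at which

$$\Delta_{Z(n)}(n|S)<\nu_{Z(n)}.$$

By (6), this gain is less than $Z(n)$, so it equals $e_{Z(n)}(n|S)$. Lemma 2 now yields

$$\Delta_Y(n|S)<\nu\qquad\text{for all }Y\ge Z(n).\tag{7}$$

Define $Y_1=\max_{n\in O}Z(n)$ and $Y_2=\max_{n\in\mathcal N}Z(n)$, so that $Y_1\le Y_2$.

*Step 1: $Y_1\ge Z^*$.* Otherwise (7) applies at level $Z^*$ to every server of $O$. Then (1), (6) and (5) give

$$V_{Z^*}<F_{Z^*}(S)+B\nu=r'V_{Z^*}+(B-1)\nu\le(r+B\delta)V_{Z^*}\le V_{Z^*},$$

which is impossible.

*Step 2: $V_{Y_1}\le B\nu/(1-r')$.* Put $W=F_{Y_2}(S)+B\nu$. By (7) we have $\mu_{Y_2}(S)<\nu$, so (3) gives $V_{Y_1}\le W$ and $V_{Y_2}\le W$. Some server fails at level $Y_2$, so $\nu_{Y_2}>0$. Hence $F_{Y_2}(S)<r'V_{Y_2}\le r'W$. It follows that $W<r'W+B\nu$, which proves the claim.

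*Step 3: the contradiction.* At level $Y_1$, one server of $O$ gains less than $\nu_{Y_1}$. By (7), each of the other $B-1$ gains less than $\nu$. Using Step 1, inequality (1) and Step 2, we obtain

$$\begin{aligned}
V_{Z^*}\le F_{Y_1}(O)&<F_{Y_1}(S)+\nu_{Y_1}+(B-1)\nu\\
&=r'V_{Y_1}+(B-1)\nu\\
&\le\frac{B-1+r'}{1-r'}\,\nu .
\end{aligned}$$

By (6) and (5), the last expression is at most $V_{Z^*}$, a contradiction. ∎

*Proof of Theorem 1.* We show that after step $t$, at every level,

$$\mathrm{OPT}_Z\le V_Z\le BZ,\qquad F_Z(S)\ge r_tV_Z.\tag{8}$$

The first server maximizes $F_Z(\{n\})=\min\{Z,|Q_n|\}$ at all levels. Inequality (1) with the empty set then shows that the initial $V_Z$ is at least $\mathrm{OPT}_Z$. Since $r_1\le1/B$, (8) holds for $t=1$.

Let $t\ge2$. Every increment in (2) is at most $1/B$, so $r_t\le\theta_t$. Therefore $r_t-r_{t-1}\le(1-r_{t-1})/(B+r_t)$.

After TIGHTEN, condition (3) holds with $r=r_{t-1}$. Whenever line 7 is reached, Lemma 3 with $r'=r_t$ gives $V_{Z^*}>\mathrm{OPT}_{Z^*}$. Both numbers are integers, so the decrement preserves $V_{Z^*}\ge\mathrm{OPT}_{Z^*}$. It also preserves (3). There are at most $M^2$ decrements in the whole run. Thus the loop ends, and line 8 establishes (8).

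Each step needs only the $O(NM)$ values $F_Z(S)$ and $F_Z(S\cup\{n\})$. This gives the stated running time.

It remains to check that $r_B\ge1-1/e$. This is clear if some $r_t$ equals $2/3$. Otherwise $B\ge2$ and

$$1-r_B=\prod_{t=1}^B\Big(1-\frac1{B+\theta_t}\Big).$$

We claim that $\sum_t\theta_t\le B/2$. For $B=2$ the sum is $2/3$. For $B\ge3$, compare it with $\sum_t t/B=(B+1)/2$. The terms $t=1$, $t=B-1$ and $t=B$ are smaller by $1/B$, $1/3-1/B$ and $1/3$, respectively. These total $2/3$, which proves the claim.

For $x>1$, convexity gives $-\ln(1-1/x)=\int_{x-1}^x du/u\ge1/(x-1/2)$. By the Cauchy–Schwarz inequality,

$$-\ln(1-r_B)\ge\sum_{t=1}^B\frac1{B+\theta_t-1/2}\ge\frac{B^2}{B^2+\sum_t\theta_t-B/2}\ge1.$$

The theorem follows from (8) and Lemma 1. ∎

## APPENDIX C: PROOF OF THEOREM 2

For numbers $y_1,\dots,y_k$, put $P_j=\sum_{i\le j}y_ic_i$. Let $\omega_j=1-c_j/c_{j+1}$ for $j<k$, and let $\omega_k=1$. Summation by parts gives

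$$\sum_{j=1}^ky_j=\sum_{j=1}^k\omega_j\,\frac{P_j}{c_j},\qquad\text{where }\omega_j>0\text{ and }\sum_j\omega_j=\Lambda.\tag{9}$$

In Algorithm 2, the bound $V_Z$ is always nondecreasing in $Z$, and it never increases over time. Put $\rho_0=0$ and fix a phase $p$. At its start, $F_Z(S)\ge\rho_{p-1}V_Z$ at all levels.

Suppose that step $i$ of the phase selects level $Z_i$ and server $n_i$. Let $v_i>0$ be the value of $V_{Z_i}$ at that moment, and put $g_i=(1-\rho_p)v_i/B$. A level that has met its target keeps meeting it during the phase. Hence $Z_i$, $v_i$ and $g_i$ are nonincreasing in $i$.

Because TIGHTEN has just been applied, $n_i$ gains at least $(v_i-F_{Z_i}(S))/B>g_i$ at level $Z_i$. In particular, $n_i$ is a new server. Writing $\sigma_i=s_{n_i}$, we also get $\sigma_iZ_i\ge g_i$.

Consider an earlier step $h<i$. By Lemma 2, the gain of $n_h$ at level $Z_i$, at the time it was added, was at least

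$$\min\{\sigma_hZ_i,\ g_h\}\ \ge\ g_i\min\{\sigma_h/\sigma_i,\ 1\}.$$

Level $Z_i$ began the phase with value at least $\rho_{p-1}v_i$, and just before step $i$ it is still below $\rho_pv_i$. Since $(\rho_p-\rho_{p-1})v_i=Ag_i$, we conclude that

$$\sum_{h<i}\min\{\sigma_h/\sigma_i,\ 1\}<A.\tag{10}$$

Let $y_j$ count the servers of size $c_j$ added in this phase. Apply (10) to the last step $i$ with $\sigma_i\le c_j$, if there is one. Each earlier step with $\sigma_h\le c_j$ contributes at least $\sigma_h/c_j$ to the sum. Including step $i$ itself gives $P_j/c_j\le A+1$. If there is no such step, then $P_j=0$.

By (9), the phase adds at most $\Lambda(A+1)$ servers. The $L$ phases therefore respect the budget, and the running time is polynomial.

The output satisfies $F_Z(S)\ge\rho_LV_Z\ge\rho_L\mathrm{OPT}_Z$ at every level. Finally,

$$-\ln(1-\rho_L)\ge\Big(\frac{B}{\Lambda(A+1)}-1\Big)\frac{A}{B+A}\ge\frac1\Lambda-\frac1{A+1}-\frac{2A}B\ge\frac1\Lambda-\frac3{\sqrt B}.$$

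The function $1-e^{-x}$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $\rho_L\ge1-e^{-1/\Lambda}-3/\sqrt B$. ∎

## APPENDIX D: PROOF OF COROLLARY 1

Let $\psi_i=\psi(i)-\psi(i-1)$, with $\psi_i=\infty$ above the cap. For $\tau\ge0$, put $Z(\tau)=|\{1\le i\le M:\psi_i\le\tau\}|$. If a set $H$ has savings $a_{(1)}\ge a_{(2)}\ge\cdots$, then its best subset earns

$$\sum_i\max\{a_{(i)}-\psi_i,0\}=\int_0^\infty\min\big\{|\{m\in H:a_m>\tau\}|,\ Z(\tau)\big\}\,d\tau.$$

It therefore suffices to compare the expected integrands, summed over servers, at each $\tau$.

Fix $\tau$ with $q=\Pr(a_m>\tau)>0$ and $Z=Z(\tau)\ge1$. Other values of $\tau$ contribute nothing. Define

$$\phi(\ell)=\mathbb E\min\{\mathrm{Bin}(\ell,q),Z\}.$$

Its increments $q\Pr(\mathrm{Bin}(\ell,q)<Z)$ are nonnegative and nonincreasing, so it defines a contention law. By Lemma 1, our expected integrand equals $U_\phi(S)$.

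Let $O$ be the oracle's deployment. Let $x_{mn}$ be the probability that the oracle assigns $m$ to $n$, conditional on $a_m>\tau$. By Jensen's inequality, its expected integrand is at most

$$J=\sum_{n\in O}\min\Big\{q\sum_mx_{mn},\ Z\Big\}.$$

Now assign the devices to $O$ independently, with probabilities $x_{mn}$. This shows that $U_\phi(O)\ge\sum_n\mathbb E\min\{X_n,Z\}$, where $X_n$ is a sum of independent Bernoulli variables with means $qx_{mn}$. For each $n$,

$$\mathbb E\min\{X_n,Z\}\ge Z\,\mathbb E\big[1-(1-1/Z)^{X_n}\big]\ge Z\big(1-e^{-\mathbb EX_n/Z}\big)\ge(1-1/e)\min\{\mathbb EX_n,Z\}.$$

Thus $U_\phi(O)\ge(1-1/e)J$. Theorem 1 then gives $U_\phi(S)\ge(1-1/e)^2J$. ∎

## APPENDIX E: PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* We use Feige's theorem [3]: for every fixed $\eta>0$, no polynomial-time algorithm approximates maximum coverage within $1-1/e+\eta$ unless P = NP.

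Suppose that the stated algorithm exists. We may assume $\varepsilon\le1/e$. Take a coverage instance with $m$ elements, budget $B$, at least $B$ sets, and optimum $\mathrm{opt}\ge1$. Instances with $B<B_0$ can be solved by enumeration, so assume $B\ge B_0$.

Put $K=\lceil6Bm/\varepsilon\rceil$, and build a network from $k$ disjoint copies of the instance. In copy $j$, each element becomes $W_j=K^{2k-1-j}$ devices. Each set becomes a server of size $K^{j-1}$ that covers the devices of its elements. The budget remains $B$. For fixed $k$ and $\varepsilon$, the network has polynomial size.

Consider the level $Z_j=mK^{2(k-j)}$. The copies behave as follows:

- A server of copy $j$ has capacity $mW_j$, enough for the whole copy. Hence $\mathrm{OPT}_{Z_j}\ge W_j\,\mathrm{opt}$.
- Any $B$ servers from earlier copies have total capacity at most $BmW_j/K$.
- The later copies contain at most $2mW_j/K$ devices in total.

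The copies other than $j$ therefore contribute at most $\varepsilon W_j/2$ at this level. Consequently, for every $j$, the sets that the algorithm selects in copy $j$ cover at least $(1-e^{-1/k}+\varepsilon/2)\,\mathrm{opt}$ elements.

Some copy contains at most $B/k$ selected sets. Extend them greedily to $B$ sets in the original instance. Each greedy step multiplies the remaining gap to $\mathrm{opt}$ by at most $1-1/B$, and there are at least $B(1-1/k)$ steps. The final gap is at most

$$\Big(e^{-1/k}-\frac\varepsilon2\Big)e^{-(1-1/k)}\,\mathrm{opt}\le\Big(\frac1e-\frac{\varepsilon}{2e}\Big)\mathrm{opt}.$$

By Feige's theorem, P = NP. ∎

*Proof of Theorem 4.* Choose an integer $K>c_k/\varepsilon$, and put $Z_j=K^{k-j}$. For each $j$, create $B$ servers of size $c_j$, each covering $c_jZ_j$ devices of its own. Then $\mathrm{OPT}_{Z_j}\ge Bc_jZ_j$.

Suppose that a possibly random deployment is $\rho$-universal in expectation. Let $By_j$ be its expected number of servers of size $c_j$, and put $P_j=\sum_{i\le j}y_ic_i$.

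At level $Z_j$, a server of size $c_i$ with $i\le j$ serves at most $c_iZ_j$ devices. A server with $i>j$ covers at most $c_kZ_j/K$ devices. Therefore

$$\rho\,Bc_jZ_j\le BZ_jP_j+Bc_kZ_j/K,$$

and so $P_j/c_j\ge\rho-c_k/K$ for every $j$. Identity (9) gives

$$1\ge\sum_jy_j\ge\Lambda\,(\rho-c_k/K).$$

Hence $\rho<1/\Lambda+\varepsilon$. ∎
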